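\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\GB}{\mathbb{G}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\what}{\widehat}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
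\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Error Bounds and Limit Theorems\\
in Distributional Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the certainty-equivalence estimator of the return distribution of a discounted Markov decision process, built from $n$ simulated transitions per state-action pair.
Zhang, Peng, Liang, Yang and Zhang bounded its error in the Wasserstein, Kolmogorov--Smirnov and total variation metrics, and found its Gaussian limit in the three corresponding function spaces.
We derive all of these results, under the same assumptions, from one convolution estimate and one exponential moment bound.
The moment bound rests on Jensen's inequality and a one-line calculus estimate.
The shorter proof also gives more.
For every $n$, with probability at least $1-\delta$, the $1$-Wasserstein error at all states is at most $\sqrt{\log(2|\gS|/\delta)/(2n(1-\gamma)^3)}$, which has the minimax dependence on the horizon.
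The other two errors obey the same bound up to an explicit constant.
\end{abstract}

\section{Introduction}

The mean return of a policy says little about how badly the policy can fail.
Distributional reinforcement learning \citep{bellemare2017} therefore takes the whole law $\eta^\pi$ of the return as its target.
When the environment can only be sampled, the most direct way to estimate this law is to compute it in the empirical model.
\citet{zhang2023} developed the statistical theory of the resulting estimator $\hat\eta_n^\pi$.
They showed that its error is $\widetilde O(n^{-1/2}(1-\gamma)^{-2})$ in the $1$-Wasserstein ($W_1$), Kolmogorov--Smirnov (KS) and total variation (TV) metrics, and that $\sqrt n(\hat\eta_n^\pi-\eta^\pi)$ is asymptotically Gaussian in each of the three senses.

Their proofs handle the metrics one at a time, because the distributional Bellman operator is a contraction only in the first.
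Later work improved the horizon dependence in $W_1$ by adding variance-sensitive tools.
This leaves two questions: a) Can one short argument handle all three metrics? b) Does the sharp horizon dependence require a longer proof?
We show that one argument is enough, and that the sharp dependence costs only a logarithmic change of variable.

\subsection{Our Contributions}

We reprove the main results of \citep{zhang2023}, namely their Theorems 3.1--3.3 and Corollary 3.1 (finite-sample bounds) and their Theorem 3.6 (weak convergence).
No result of that paper is used.
\begin{enumerate}
\item We reduce the three metrics to a single $L^1$ quantity, the error in the distribution function of the return \emph{before the first reward is added}.
Adding the reward is a convolution, so this quantity bounds the $W_1$, KS and TV errors linearly (Proposition~\ref{prop:basic}).
\item We bound the moment generating function of this quantity by applying $q\mapsto\log(1-q+qe^\theta)$ to the true distribution function (Lemma~\ref{lem:mgf}).
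All the finite-sample bounds follow, with the factor $(1-\gamma)^{-4}$ in the sample complexity improved to $(1-\gamma)^{-3}$ (Theorem~\ref{thm:finite}).
\item We obtain the three limit theorems at once, as images of the multinomial central limit theorem under a linear map (Theorem~\ref{thm:clt}).
\end{enumerate}

\subsection{Related Works}

\paragraph{Distributional Policy Evaluation}
The closest work is \citep{zhang2023}.
Its $W_1$ bound combines a sub-Gaussian maximal inequality, McDiarmid's inequality, and the inversion of $\gI-\gT^\pi$ on a completed space of signed measures.
Its KS and TV bounds also need a second concentration argument for densities, regularity of the return densities, two more inversion lemmas, and two square-root interpolation inequalities applied to each term of a Neumann series.
Our finite-sample proof has none of these steps.
We do keep two ideas from that paper: the reward density is the source of regularity, and the limit law is found by linearizing the Bellman equation.

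The sample complexity $\widetilde O(\varepsilon^{-2}(1-\gamma)^{-3})$ in $W_1$ is not new.
\citet{rowland2024} proved it for a categorical estimator and $\varepsilon<(1-\gamma)^{-1/2}$, using a Bernstein inequality in Hilbert space and an auxiliary stochastic Bellman equation that controls variances.
\citet{peng2024} proved it for temporal-difference learning through a Freedman inequality in Hilbert space.
\citet{bringas2026} reached all $\varepsilon\le(1-\gamma)^{-1}$ for estimators that match the moments of the empirical model, using Chebyshev moments, an empirical Bernstein inequality and a covering argument.
Our proof estimates no variance and loses no logarithm of $n$ or of the horizon.
For the KS and TV metrics we know of no earlier bound with exponent $3$.

\paragraph{Estimation of Expected Returns}
For value functions, the exponent $3$ and the matching lower bound are due to \citet{azar2013}, and \citet{li2020} extended the upper bound to the full range of accuracies.
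\citet{zurek2026} recently obtained sharp logarithmic factors on this range by bracketing Bellman residuals.
We claim no new rate for expected returns, and bounding the distance to a fixed point by a residual is a standard device.

\paragraph{Exponential Moment Methods}
The function $\log(1-q+qe^\theta)$ and its quadratic upper bound come from \citet{hoeffding1963}.
Taking logarithms so that an exponential moment factorizes into known means is familiar from \citet{catoni2012}, and exponential transforms of Bellman equations go back to \citet{howard1972}.
The step we have not seen elsewhere is to use Hoeffding's function of the return distribution as a comparison function for the empirical Bellman equation.

\medskip
Section~\ref{sec:prelim} fixes the setting and states the convolution estimate.
Section~\ref{sec:analysis} presents the theorems and the ideas behind them, and Section~\ref{sec:discussion} comments on their scope.
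Appendices~\ref{app:basic}--\ref{app:clt} contain the complete proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setting and the Estimator}

Consider a Markov decision process with finite state and action spaces $\gS$ and $\gA$, transition kernel $P(\cdot\mid s,a)$, reward laws $\gP_R(\cdot\mid s,a)$ on $[0,1]$, and discount factor $\gamma\in(0,1)$.
Given $(s,a)$, the reward and the next state are independent.
Fix a possibly randomized policy $\pi$ and put
\[
H:=\frac1{1-\gamma}.
\]
The return $\sum_{t\ge0}\gamma^tR_t$ from the initial state $s$ has a law $\eta^\pi(s)$ on $[0,H]$.

The reward laws are known and $P$ is not.
We observe independent samples $X_1^{(s,a)},\dots,X_n^{(s,a)}\sim P(\cdot\mid s,a)$ for all pairs $(s,a)$, and $\what P(\cdot\mid s,a)$ denotes their empirical distribution.
The certainty-equivalence estimator $\hat\eta_n^\pi(s)$ is the law of the return when $\what P$ replaces $P$.
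We write $F(s,\cdot)$ and $\what F(s,\cdot)$ for the distribution functions of $\eta^\pi(s)$ and $\hat\eta^\pi_n(s)$.

\subsection{Metrics on the Space of Measures}

Let $\gM^0$ be the vector space of finite signed measures on $[0,H]$ with total mass zero.
We identify $\mu\in\gM^0$ with its distribution function $u(x)=\mu((-\infty,x])$, which is bounded and vanishes outside $[0,H]$.
The metrics $d\in\{W_1,\KS,\TV\}$ are given by $d(\nu,\nu')=\norm{\nu-\nu'}_d$, where
\[
\norm{\mu}_{W_1}=\int_\RB|u(x)|\,dx,\qquad
\norm{\mu}_{\KS}=\sup_x|u(x)|,\qquad
\norm{\mu}_{\TV}=\sup_{A\text{ Borel}}|\mu(A)|.
\]
Each norm equals $\sup_{f\in\gF_d}|\int f\,d\mu|$, where $\gF_d$ consists of the $1$-Lipschitz functions on $[0,H]$, the indicators of half-lines, or the indicators of Borel sets, respectively.
For $W_1$ this follows from $\int f\,d\mu=-\int f'u\,dx$.
Thus $(\gM^0,\norm{\cdot}_d)$ sits isometrically in the Banach space $\ell^\infty(\gF_d)$ of bounded functions on $\gF_d$.\footnote{Taking for $\gF_{\TV}$ all measurable $f$ with $|f|\le1$ doubles the norm and changes nothing else.}
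For a family indexed by $\gS$, the symbol $\norm{\cdot}_d$ includes a maximum over $s$.
Finally, $W_p(\nu,\nu')^p$ is the infimum of $\EB|Y-Y'|^p$ over couplings $Y\sim\nu$, $Y'\sim\nu'$.

\subsection{The Distributional Bellman Operator and Its Two Factors}

For bounded measurable $u\colon\gS\times\RB\to\RB$ and $g\colon\gS\times\gA\times\RB\to\RB$, define
\begin{align*}
(Pu)(s,a,x)&:=\sum_{s'}P(s'\mid s,a)\,u(s',x),\\
(\gK g)(s,x)&:=\sum_a\pi(a\mid s)\int g\Big(s,a,\frac{x-r}{\gamma}\Big)\,\gP_R(dr\mid s,a).
\end{align*}
Any array in $\RB^{\gS\times\gA\times\gS}$, such as $\what P$, acts by the first formula.
The operators $P$, $\what P$ and $\gK$ are averages: they are linear and monotone, preserve constants, and satisfy Jensen's inequality.

On distribution functions, the distributional Bellman operator is $\gT^\pi=\gK P$.
Conditioning on the first step gives the Bellman equations $F=\gK PF$ and $\what F=\gK\what P\what F$, as in \citep{sobel1982}.
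We compose the two factors in the opposite order.
The functions $Q:=PF$ and $\what Q:=\what P\what F$ are the distribution functions of the return counted from the next state, and they satisfy
\begin{equation}\label{eq:bellman}
Q=P\gK Q,\qquad \what Q=\what P\gK\what Q,\qquad \what F-F=\gK(\what Q-Q).
\end{equation}
We measure $\what Q-Q$ by means of
\[
\Lambda(g):=\max_{s}\sum_a\pi(a\mid s)\int_0^H g(s,a,x)\,dx,\qquad \norm{g}:=\Lambda(|g|).
\]
The functional $\Lambda$ is monotone, subadditive and positively homogeneous.

The conditions on the rewards are those of \citep{zhang2023}.

\begin{assumption}\label{as:bounded}
Every $\gP_R(\cdot\mid s,a)$ has a Lebesgue density $p_{s,a}\le C$.
\end{assumption}

\begin{assumption}\label{as:smooth}
Every $\gP_R(\cdot\mid s,a)$ has a Lebesgue density $p_{s,a}$ that is weakly differentiable on $\RB$, with $\norm{p_{s,a}}_{L^1}+\norm{p_{s,a}'}_{L^1}\le M$.
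\end{assumption}

Throughout, a statement about the metric $d$ assumes nothing if $d=W_1$, Assumption~\ref{as:bounded} if $d=\KS$, and Assumption~\ref{as:smooth} if $d=\TV$.
We set
\[
c_{W_1}:=1,\qquad c_{\KS}:=C,\qquad c_{\TV}:=M/2.
\]

\begin{proposition}\label{prop:basic}
Let $g$ be bounded and measurable, and vanish for $x\notin[0,H]$.
\begin{enumerate}
\item[\emph{(a)}] The function $P\gK g$ vanishes for $x\notin[0,H]$, and $\Lambda(P\gK g)\le\gamma\Lambda(g)$ and $\norm{P\gK g}\le\gamma\norm g$. The same is true with $\what P$ in place of $P$.
\item[\emph{(b)}] If every $g(s,a,\cdot)$ lies in $\gM^0$, then so does every $(\gK g)(s,\cdot)$, and $\norm{\gK g}_d\le\gamma c_d\norm g$.
\end{enumerate}
\end{proposition}

Part (a) is a form of the usual Wasserstein contraction \citep{bellemare2017}, and part (b) is an elementary bound on convolutions.
Both are proved in Appendix~\ref{app:basic}.
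Together with \eqref{eq:bellman}, part (b) gives
\begin{equation}\label{eq:reduction}
\sup_{s\in\gS}d\big(\hat\eta^\pi_n(s),\eta^\pi(s)\big)\le c_d\norm{\what Q-Q}.
\end{equation}
From here on, the three metrics need no separate treatment.

\section{Statistical Analysis}\label{sec:analysis}

\subsection{Results on Non-asymptotic Analysis}

\begin{theorem}\label{thm:finite}
Let $d\in\{W_1,\KS,\TV\}$ and $n\ge1$. Then
\[
\EB\sup_{s\in\gS}d\big(\hat\eta^\pi_n(s),\eta^\pi(s)\big)\le c_d\sqrt{\frac{\log(2|\gS|)}{2n(1-\gamma)^3}}.
\]
Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{s\in\gS}d\big(\hat\eta^\pi_n(s),\eta^\pi(s)\big)\le c_d\sqrt{\frac{\log(2|\gS|/\delta)}{2n(1-\gamma)^3}}.
\]
\end{theorem}

On $[0,H]$ we have $|y-y'|^p\le H^{p-1}|y-y'|$, and hence $W_p^p\le H^{p-1}W_1$.
With Jensen's inequality for the expectation, this gives the following.

\begin{corollary}\label{cor:wp}
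For $p\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{s\in\gS}W_p\big(\hat\eta^\pi_n(s),\eta^\pi(s)\big)\le\left[\frac{\log(2|\gS|/\delta)}{2n(1-\gamma)^{2p+1}}\right]^{\frac1{2p}}.
\]
The expectation of the left side is at most the right side evaluated at $\delta=1$.
\end{corollary}

These statements contain Theorems 3.1--3.3 and Corollary 3.1 of \citep{zhang2023}, constants included.
Indeed, if $|\gS|=1$ then $\what P=P$ and the error is zero.
If $|\gS|\ge2$ then $\log(2|\gS|)\le2\log|\gS|$, so for $\delta\in(0,1]$,
\[
\sqrt{\frac{\log(2|\gS|/\delta)}{2n(1-\gamma)^3}}
\le\sqrt{1-\gamma}\cdot\frac{\sqrt{9\log|\gS|}+\sqrt{\log(1/\delta)/2}}{\sqrt{n(1-\gamma)^4}}.
\]
The last fraction is their $W_1$ bound, with $\delta=1$ for the expectation.
It is also their KS or TV bound, up to a constant depending only on $C$ or $M$.
Since $W_1$ dominates the difference of means, the lower bound of \citep{azar2013} shows that the exponent $3$ is optimal for $W_1$.

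The idea of the proof is to compare $\theta\what Q$ with $U=\log(1-Q+Qe^\theta)$ rather than with $\theta Q$.
Because $e^U$ is affine in $Q$, it solves the true Bellman equation.
The residual $B$ of $U$ in the empirical equation therefore satisfies $\EB e^{nB}\le1$, so its upper tail has scale $1/n$ instead of $1/\sqrt n$.
Only this small residual is multiplied by the horizon.
The cost $\theta^2/8$ of replacing $\theta Q$ by $U$ is paid once.
The proof is in Appendix~\ref{app:finite}.

\subsection{Results on Asymptotic Analysis}

Let $Z=(Z_{s,a,s'})$ be a centered Gaussian array whose rows $Z_{s,a,\cdot}$ are independent, with
\[
\mathrm{Cov}(Z_{s,a,s'},Z_{s,a,s''})=P(s'\mid s,a)\big(\mathbf 1\{s'=s''\}-P(s''\mid s,a)\big).
\]
Writing $(b_{r,\gamma})_\#$ for the push-forward under $x\mapsto r+\gamma x$, define
\[
\widetilde\GB^\pi(s):=\sum_a\pi(a\mid s)\sum_{s'}Z_{s,a,s'}\int(b_{r,\gamma})_\#\eta^\pi(s')\,\gP_R(dr\mid s,a).
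\]
In terms of distribution functions, $\widetilde\GB^\pi=\gK ZF$.

\begin{theorem}\label{thm:clt}
Let $d\in\{W_1,\KS,\TV\}$. The series $(\gI-\gT^\pi)^{-1}\widetilde\GB^\pi:=\sum_{j\ge0}(\gT^\pi)^j\widetilde\GB^\pi$ converges in $\ell^\infty(\gF_d)^\gS$ to a centered Gaussian element, and
\[
\sqrt n\,(\hat\eta_n^\pi-\eta^\pi)\rightsquigarrow(\gI-\gT^\pi)^{-1}\widetilde\GB^\pi
\qquad\text{weakly in }\ell^\infty(\gF_d)^\gS.
\]
\end{theorem}

Reading off the coordinate $s$ gives all three parts of Theorem 3.6 of \citep{zhang2023}.
The point of the proof is that $\sum_j(\gT^\pi)^j\gK$ is bounded from $\norm\cdot$ to each $\norm\cdot_d$.
So a single $L^1$ estimate of the linearization error serves all three spaces.
The proof is in Appendix~\ref{app:clt}.

\section{Discussions}\label{sec:discussion}

The finite-sample and asymptotic results both follow from control of $\norm{\what Q-Q}$.
The reward assumptions enter only through Proposition~\ref{prop:basic}(b).
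Its proof applies unchanged when $p'_{s,a}$ is a signed measure of total variation at most $M$.
The TV results therefore also hold for uniform and truncated Gaussian rewards, whose jumps violate Assumption~\ref{as:smooth}.

We do not claim that the exponent $3$ is optimal for the KS or TV metric.
We have also not revisited the extensions in \citep{zhang2023} to other sampling schemes and unknown rewards, or the inferential procedures built there on the limit theorem.

\appendix

\section{Proof of Proposition~\ref{prop:basic}}\label{app:basic}

(a) If $x\notin[0,H]$ and $r\in[0,1]$, then $(x-r)/\gamma\notin[0,H]$, because $1+\gamma H=H$.
Hence $\gK g$ and $P\gK g$ vanish outside $[0,H]$.
The substitution $x=r+\gamma y$ gives, for every $s$,
\begin{equation}\label{eq:mass}
\int_\RB(\gK g)(s,x)\,dx=\gamma\sum_a\pi(a\mid s)\int_\RB g(s,a,y)\,dy\le\gamma\Lambda(g).
\end{equation}
Averaging over $s$ with any transition kernel preserves this bound, so $\Lambda(P\gK g)\le\gamma\Lambda(g)$.
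The bound on $\norm{P\gK g}$ follows from $|P\gK g|\le P\gK|g|$.

(b) On measures, $\gK$ forms mixtures of push-forwards under the maps $y\mapsto r+\gamma y$, which send $[0,H]$ into itself. So $(\gK g)(s,\cdot)\in\gM^0$.
For $d=W_1$, apply \eqref{eq:mass} to $|g|$.
If the rewards have densities, put $h_{s,a}(x):=g(s,a,x/\gamma)$. Then
\[
(\gK g)(s,\cdot)=\sum_a\pi(a\mid s)\,p_{s,a}*h_{s,a},
\qquad
\sum_a\pi(a\mid s)\norm{h_{s,a}}_{L^1}\le\gamma\norm g.
\]
For $d=\KS$, use $|p_{s,a}*h_{s,a}|\le C\norm{h_{s,a}}_{L^1}$.
For $d=\TV$, differentiate the convolutions.
The measure with distribution function $(\gK g)(s,\cdot)$ has the density $\sum_a\pi(a\mid s)\,p'_{s,a}*h_{s,a}$, whose $L^1$ norm is at most $\gamma M\norm g$ by Fubini's theorem.
Since its total mass is zero, its TV norm is half the $L^1$ norm of its density.
\qed

\section{Analysis of Theorem~\ref{thm:finite}}\label{app:finite}

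\begin{lemma}\label{lem:mgf}
For every $\lambda>0$,
\[
\EB\exp\big(\lambda\norm{\what Q-Q}\big)\le2|\gS|\exp\Big(\frac{\lambda^2H^3}{8n}\Big).
\]
\end{lemma}

\begin{proof}
For $\theta\in\RB$, define three bounded functions of $(s,a,x)$:
\[
U_\theta:=\log(1-Q+Qe^\theta),\qquad
D_\theta:=\theta\what Q-U_\theta,\qquad
B_\theta:=\what P\gK U_\theta-U_\theta.
\]
Since $\what Q=\what P\gK\what Q$, we have
\begin{equation}\label{eq:residual}
D_\theta=\what P\gK D_\theta+B_\theta.
\end{equation}
Outside $[0,H]$ we have $Q=\what Q\in\{0,1\}$, so $D_\theta$ vanishes there.

\emph{Step 1: the residual.}
The function $U_\theta$ is deterministic, and $e^{U_\theta}=1+(e^\theta-1)Q$ is fixed by $P\gK$ because $1$ and $Q$ are.
At each point $(s,a,x)$, the quantity $n\what P\gK U_\theta=\sum_{i=1}^n(\gK U_\theta)(X_i^{(s,a)},x)$ is a sum of i.i.d.\ terms.
By independence and Jensen's inequality for $\gK$,
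\[
\EB e^{n\what P\gK U_\theta}=\big(Pe^{\gK U_\theta}\big)^n\le\big(P\gK e^{U_\theta}\big)^n=e^{nU_\theta}.
\]
Thus $\EB e^{nB_\theta}\le1$ at every point.

\emph{Step 2: contraction.}
For $q\in[0,1]$, the function $\psi(\theta)=\log(1-q+qe^\theta)$ has $\psi(0)=0$, $\psi'(0)=q$ and $\psi''=\psi'(1-\psi')\le1/4$.
Hence $U_\theta\le\theta Q+\theta^2/8$, that is, $\theta(\what Q-Q)\le D_\theta+\theta^2/8$ for all real $\theta$.
Now fix $\theta>0$, and put $D:=\max(D_\theta,D_{-\theta})$ and $B:=\max(B_\theta,B_{-\theta})$.
Then $\theta|\what Q-Q|\le D+\theta^2/8$, and \eqref{eq:residual} gives $D\le\what P\gK D+B$.
By Proposition~\ref{prop:basic}(a), $\Lambda(D)\le\gamma\Lambda(D)+\Lambda(B)$, so $\Lambda(D)\le H\Lambda(B)$.
Therefore
\begin{equation}\label{eq:deterministic}
\theta\norm{\what Q-Q}\le H\Lambda(B)+H\theta^2/8.
\end{equation}

\emph{Step 3: averaging.}
Bound the maximum over $s$ by a sum, and apply Jensen's inequality to the probability measure $\pi(a\mid s)\,dx/H$ on $\gA\times[0,H]$.
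Since $e^{nB}\le e^{nB_\theta}+e^{nB_{-\theta}}$, Step 1 yields
\[
\EB e^{n\Lambda(B)/H}\le\sum_s\sum_a\pi(a\mid s)\frac1H\int_0^H\EB e^{nB(s,a,x)}\,dx\le2|\gS|.
\]
Multiplying \eqref{eq:deterministic} by $n/H^2$ and exponentiating, we obtain
\[
\EB\exp\Big(\frac{n\theta}{H^2}\norm{\what Q-Q}\Big)\le2|\gS|\exp\Big(\frac{n\theta^2}{8H}\Big).
\]
Take $\theta=\lambda H^2/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\ell:=\log(2|\gS|/\delta)$ and $\lambda:=\sqrt{8n\ell/H^3}$.
By Lemma~\ref{lem:mgf} and Markov's inequality, with probability at least $1-\delta$,
\[
\norm{\what Q-Q}\le\frac{\ell}{\lambda}+\frac{\lambda H^3}{8n}=\sqrt{\frac{H^3\ell}{2n}}.
\]
Jensen's inequality in place of Markov's gives the same bound on $\EB\norm{\what Q-Q}$, with $\delta=1$.
Both claims now follow from \eqref{eq:reduction}.
\end{proof}

\begin{remark}
If one wants only the rates of \citep{zhang2023}, the logarithm can be dropped.
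With $\xi:=(\what P-P)F$ we have $\what Q-Q=\what P\gK(\what Q-Q)+\xi$, so $\norm{\what Q-Q}\le H\norm\xi$.
Each value of $\xi$ is a centered mean of $n$ i.i.d.\ variables in $[0,1]$, so Hoeffding's lemma gives $\EB e^{n\theta|\xi|}\le2e^{n\theta^2/8}$.
The averaging of Step 3, applied to $\theta|\xi|$, then proves Lemma~\ref{lem:mgf} with $H^4$ in place of $H^3$.
\end{remark}

\section{Analysis of Theorem~\ref{thm:clt}}\label{app:clt}

For $g\in(\gM^0)^{\gS\times\gA}$, Proposition~\ref{prop:basic} gives $\norm{\gK(P\gK)^jg}_d\le c_d\gamma^{j+1}\norm g$.
So the series
\[
\gL g:=\sum_{j\ge0}\gK(P\gK)^jg=\sum_{j\ge0}(\gT^\pi)^j\gK g
\]
converges in $\ell^\infty(\gF_d)^\gS$, is linear in $g$, and satisfies $\norm{\gL g}_d\le c_dH\norm g$.

Let $\gZ$ be the finite-dimensional space of arrays $z$ with $\sum_{s'}z_{s,a,s'}=0$ for all $(s,a)$.
For $z\in\gZ$, both $zF$ and $z\what F$ lie in $(\gM^0)^{\gS\times\gA}$.
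By the multivariate central limit theorem, $Z_n:=\sqrt n(\what P-P)\rightsquigarrow Z$ in $\gZ$.

By \eqref{eq:bellman},
\[
\what Q-Q=(\what P-P)\what F+P\gK(\what Q-Q).
\]
Iterate this identity $J$ times and apply $\gK$.
The remainder $\gK(P\gK)^J(\what Q-Q)$ tends to zero in $\norm\cdot_d$ as $J\to\infty$, and therefore
\[
\sqrt n(\what F-F)=\gL(Z_n\what F)=\gL(Z_nF)+\gL\big(Z_n(\what F-F)\big).
\]
The last term has $\norm\cdot_d$ norm at most
\[
c_dH\Big(\max_{s,a}\sum_{s'}|(Z_n)_{s,a,s'}|\Big)\norm{\what F-F}_{W_1}.
\]
This tends to zero in probability, because $Z_n$ is bounded in probability and $\EB\norm{\what F-F}_{W_1}\to0$ by Theorem~\ref{thm:finite}.

The map $z\mapsto\gL(zF)$ is linear on the finite-dimensional space $\gZ$, hence continuous, and it sends $Z$ to a centered Gaussian element.
Weak convergence in a metric space is preserved by continuous maps and by perturbations that vanish in probability \citep[Theorems 18.10 and 18.11]{vaart1998}.
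No measurability issue arises, since $\what P$ takes finitely many values for each $n$.
We conclude that
\[
\sqrt n(\hat\eta_n^\pi-\eta^\pi)\rightsquigarrow\gL(ZF)=\sum_{j\ge0}(\gT^\pi)^j\widetilde\GB^\pi
\]
in $\ell^\infty(\gF_d)^\gS$.
\qed

\end{document}
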